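\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\title{A global solution to the Wick-ordered heat equation with a bounded nonlinearity and planar white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct, for all times, a solution to $\partial_tu=\Delta u+b(u)+\sigma(u)\diamond\xi$ on $\R^2$, where $\xi$ is spatial white noise, $\diamond$ is the Wick product, $b$ is Lipschitz and $\sigma\in C^3_b$. It is the limit of the solutions to equations with mollified noise and a vanishing Ornstein--Uhlenbeck viscosity, and it does not depend on the mollifier. It satisfies the equation in the sense of Skorohod, and obeys an $L^1$ stability estimate and a comparison principle. The construction works in any dimension for stationary space-time noises whose Dalang integral, truncated at frequency $N$, grows at most like $N^\theta$ with $\theta<2/5$, uniformly under frequency shifts. One example is noise that is white in the plane and fractional in time with $H>9/10$. Uniqueness is proved for the limit of the approximations, not among all weak solutions. The proof treats the equation as a nonlinear Kolmogorov equation on Wiener space and removes the frequencies of the noise one dyadic shell at a time.
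\end{abstract}

Key words and phrases: Wick product, Skorohod integral, singular stochastic PDE, Kolmogorov equation, doubling of variables.

AMS 2020 classification: 60H15, 60H07, 60H17, 35K65.

\section{Introduction and statement of the main result}

The subject of this paper is the Cauchy problem
\begin{equation}\label{spde}
\partial_tu=\Delta u+b(u)+\sigma(u)\diamond\xi,\qquad u(0)=u_0,\qquad t\in[0,T],\ x\in\R^d.
\end{equation}
Its ingredients are the following:
\begin{itemize}
\item $\xi$ is a centered stationary Gaussian noise on $\R\times\R^d$. The main example is time-independent white noise in the plane.
\item $\diamond$ is the Wick product. The stochastic integral is therefore that of Skorohod, which extends It\^o's integral to noises correlated in time and has mean zero.
\item $b$ and $\sigma$ are real functions, and $b(u)$, $\sigma(u)$ are ordinary compositions.
\end{itemize}

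For $\sigma(u)=u$ and $b=0$, the equation is solved by chaos expansion under Dalang's condition \cite{Da}; see \cite{HHNT}. Planar white noise violates that condition, and the expansion then converges in $L^2$ only up to a finite time \cite{NZ,Hu02}. Quastel, Ram\'irez and Vir\'ag \cite{QRV} obtained an $L^1$ solution for all times, using the linearity of the equation and the Feynman--Kac formula.

For nonlinear $\sigma$ the chaos expansion does not close, and Picard iteration loses one Malliavin derivative at each step. This is explained in \cite{Hu18}, where ordinary equations driven by fractional Brownian motion are solved by characteristics up to a random time. In their discussion of the planar problem, Gubinelli and Perkowski \cite[Section 4.1]{GP} see ``little hope of directly extending the Wick product approach to the nonlinear case''. The pathwise renormalized equation, which carries an infinite multiple of $\sigma'\sigma(u)$ as a counterterm, was solved locally in \cite{Ha,GIP} and globally, for bounded $\sigma$, in \cite{CFW,SZZ}. It differs from \eqref{spde} already in the linear case; see \cite[Section 1]{QRV}. We know of no published solution to \eqref{spde} with planar white noise and nonlinear $\sigma$, even for short times.

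Our starting point is an observation of Lanconelli and Scorolli \cite[Remark 1.4]{LS}. They freeze the noise in the Zakai equation and write the Wick product as a product minus a Malliavin derivative. This yields a degenerate Kolmogorov equation in which the noise is an independent variable. If the same step is applied to \eqref{spde} with the noise $h(x)y$, where $y$ is a standard Gaussian variable, the result is
\begin{equation}\label{kolm}
\partial_tu=\Delta_xu+b(u)+h(x)\,(y-\partial_y)\,\sigma(u).
\end{equation}
This is a heat equation in $x$ and a scalar conservation law in $y$. Such equations are treated by Kruzhkov's entropy method \cite{Kr,EVZ,Ca}.

That method needs $\nabla_xu$ to be square integrable. For planar white noise this fails (Remark \ref{energyremark}), and the dissipation term in the entropy inequality is infinite. Our contribution is an estimate that survives this divergence. It shows that one dyadic shell of frequencies of the noise, at scale $N$, changes the solution by at most a negative power of $N$, although the energy of the solution may grow like a positive power.

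We now fix the notation. Let $\m(d\tau,dq)$ be the spectral measure of $\xi$, a symmetric measure on $\R\times\R^d$, and put $Q_N:=\{|\tau|\le N^2,\ |q|\le N\}$.

\begin{assumption}\label{ass}\quad
\begin{enumerate}
\item The function $b$ is globally Lipschitz, and $\sigma$ is bounded with three bounded continuous derivatives.
\item There are $K>0$ and $\theta\in(0,2/5)$ such that
\begin{equation}\label{growth}
\sup_{\zeta\in\R^d}\int_{Q_N}\frac{\m(d\tau,dq)}{1+|\zeta+q|^2}\le KN^\theta\qquad\text{for all }N\ge2.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{remark}\label{examples}
In the following examples the supremum in \eqref{growth} is attained at $\zeta=0$, by the rearrangement inequality. Dalang's condition fails in all of them.
\begin{itemize}
\item Time-independent white noise on $\R^2$. Here $\m=(2\pi)^{-2}\delta_0(d\tau)\,dq$ and the integral is of order $\log N$, so every $\theta>0$ works.
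\item The covariance $|t-s|^{2H-2}\delta_0(x-y)$ on $\R^2$, with $9/10<H<1$. The integral is of order $N^{4-4H}\log N$.
\item Time-independent noise with covariance $|x-y|^{-\beta}$, where $d\ge3$ and $2\le\beta<12/5$. The integral is $O(N^{\beta-2}\log N)$.
\end{itemize}
\end{remark}

Let $\cH$ be the real Hilbert space of all $h\in L^2(\m;\mathbb C)$ with $h(-\tau,-q)=\overline{h(\tau,q)}$, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|_{\cH}$. Let $W$ be an isonormal process on $\cH$ that generates the $\sigma$-field of $(\Omega,\mathcal F,\mathbb P)$. We denote by $D$ the Malliavin derivative and by $\cN$ the number operator, and we put $D_kF:=(DF,k)$. For $k\in\cH$ and $F,G$ in the relevant domains (see \cite{Nu}),
\begin{equation}\label{wick}
\begin{gathered}
F\diamond W(k)=F\,W(k)-D_kF,\\
\E[G\,(F\diamond W(k))]=\E[F\,D_kG],\qquad \E[G\,\cN F]=\E(DF,DG).
\end{gathered}
\end{equation}

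A \emph{multiplier} is a measurable function $a$ with $|a|\le1$ and $a(-\tau,-q)=\overline{a(\tau,q)}$. It is \emph{regular} if $a\in\cH$. We set
\[
k^a(t,x):=a(\tau,q)\,e^{-i(\tau t+q\cdot x)},\qquad \xi^a(t,x):=W(k^a(t,x)).
\]
Then $\xi^a$ is a random function if $a$ is regular, and a random distribution in general. The noise $\xi$ corresponds to $a=1$. Its frequency truncations, and its convolutions with smooth compactly supported probability densities, correspond to regular multipliers.

Let $w$ be the probability density on $\R^d$ proportional to $\exp(-\sqrt{1+|x|^2})$. We write
\[
L^p:=L^p(\Omega\times\R^d,\mathbb P\otimes w\,dx),\qquad \la F\ra:=\E\int F\,w\,dx,\qquad\|F\|_p:=\la|F|^p\ra^{1/p}.
\]
For $\varphi\in C_c^\infty(\R^d)$, put
\[
I_t(\varphi):=\int(u(t)-u_0)\,\varphi\,dx-\int_0^t\!\!\int\big(u\,\Delta\varphi+b(u)\,\varphi\big)\,dx\,ds .
\]
We call $u\in C([0,T];L^1)$ a \emph{Skorohod solution with noise $\xi^a$} if
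\begin{equation}\label{weak}
\E[F\,I_t(\varphi)]=\E\int_0^t\!\!\int\varphi(x)\,\sigma(u(s,x))\,(DF,k^a(s,x))\,dx\,ds
\end{equation}
for all $t$, all $\varphi$, and all $F=f(W(h_1),\dots,W(h_n))$ with $f\in C_c^\infty(\R^n)$ and $h_i\in\cH$ of bounded support. For such $h_i$, the integral defining $(h_i,k^a(s,x))$ is a bounded function of $(s,x)$ even if $a$ is not regular. This is the duality definition of the Skorohod integral, in an $L^1$ form like that of \cite{QRV}.

Smooth solutions of conservation laws may break down, so we regularize in the noise variable as well as in $(t,x)$. For a regular multiplier $a$ and $\nu\in(0,1]$, consider
\begin{equation}\label{reg}
\partial_tu=\Delta u-\nu\cN u+b(u)+\sigma(u)\diamond\xi^a,\qquad u(0)=u_0.
\end{equation}
By Lemma \ref{basic} below, this equation has a unique solution for differentiable data, and the solution map extends continuously to all $u_0\in L^1$. We denote the solution by $u^{a,\nu}$.

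\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds, and let $T>0$. For every multiplier $a$ and every $u_0\in L^1$, possibly depending on the noise, there is $u^a\in C([0,T];L^1)$ with the following properties.
\begin{enumerate}
\item[(i)] If $a_n$ are regular multipliers, $a_n\to a$ $\m$-almost everywhere and $\nu_n\to0$, then
\[
u^{a_n,\nu_n}\to u^a\quad\text{in }C([0,T];L^1).
\]
No relation between $a_n$ and $\nu_n$ is required. Moreover, $u^{a_n}\to u^a$ in the same space for arbitrary multipliers $a_n\to a$.
\item[(ii)] $u^a$ is a Skorohod solution with noise $\xi^a$.
\item[(iii)] If $\bar u^a$ corresponds to the datum $\bar u_0$, then
\[
\|(u^a(t)-\bar u^a(t))^+\|_1\le e^{Ct}\,\|(u_0-\bar u_0)^+\|_1,
\]
where $C$ depends only on $d$ and $b$.
\item[(iv)] If $u_0$ is deterministic and bounded, then
\[
\sup_{t\le T}\|u^a(t)-u^{a1_{Q_N}}(t)\|_1\le CN^{-\gamma}\quad(N\ge2),\qquad\gamma:=\frac12-\frac{5\theta}4,
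\]
and the convergence in (i) holds in $C([0,T];L^p)$ for $1\le p<1/\theta-3/2$.
\end{enumerate}
In particular, let $\xi$ be time-independent white noise on $\R^2$, let $a=1$, and let $u_0$ be deterministic and bounded. Then $u=u^1$ belongs to $C([0,T];L^p)$ for all $p<\infty$. The field $\varphi\int_0^t\sigma(u(s))\,ds$ lies in the usual $L^2$ domain of the Skorohod integral, and its integral is $I_t(\varphi)$.
\end{theorem}

The theorem selects one solution, the common limit of all the approximations in (i). We do not claim that \eqref{weak} alone determines $u$. Linear $\sigma$ is not covered, because $\sigma$ must be bounded. Neither is white noise on $\R^3$, which has $\theta=1$. We have no reason to think that $2/5$ is optimal.

\begin{remark}\label{idea}
Here is the idea of the proof. Let $u$ and $v$ be the solutions with the noise truncated at $2N$ and at $N$. Their energies are at most of order $\Lambda=N^\theta$. The shell between the two cutoffs drives a Gaussian field $Y$ of amplitude at most $\kappa=N^{\theta/2-1}$. Its gradient is not small, so $u$ and $v$ cannot be compared directly. We compare $u$ with
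\[
z=v+\sigma(v)Y,
\]
which is the first order ansatz of \cite{Ha,GIP}, used here on a single shell. The Wick product centers the resonant term in the equation for $z$. Since $v$ is independent of $Y$, the other dangerous terms are small in $H^{-1}$.

To avoid estimates on Malliavin derivatives, we double the variables as Kruzhkov \cite{Kr} and Kuznetsov \cite{Ku} do: $u$ and $v$ are evaluated on two copies of the noise at distance $\eps$. The coupling is that of Mehler's formula, whose use as a mollifier in commutator estimates on Wiener space is found in \cite{AF}. Doubling costs $\eps\Lambda$, and the ansatz costs $\kappa\Lambda/\eps$. Both can be made small when $\kappa\Lambda^2\ll1$, that is, when $\theta<2/5$.
\end{remark}

\section{Proof of Theorem \ref{main}}

Unless we say otherwise, constants $C$ may depend on $d,T,b,\sigma,K,\theta$ and $u_0$, but not on $a,\nu,N$ or $\eps$. The weight satisfies $|\nabla w|\le w$ and $|\Delta w|\le Cw$. Put
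\[
\cL:=\Delta-\nu\cN,\qquad\Gamma(F):=|\nabla F|^2+\nu|DF|_{\cH}^2,\qquad\|F\|_*^2:=\la F^2+|\nabla F|^2\ra,
\]
and let $\V$ be the Hilbert space of all $F$ with $\|F\|_*^2+\la|DF|_{\cH}^2\ra<\infty$.

Let $\cU$ be the set of data $u_0=f(x,W(h_1),\dots,W(h_n))$, where $f$ is bounded with bounded continuous first derivatives and the $h_i\in\cH$ have bounded support. The set $\cU$ is contained in $\V$ and dense in $L^1$. We call $N\ge2$ \emph{admissible} for $u_0$ if all the $h_i$ are supported in $Q_N$.

Suppose that $r\in L^2(0,T;\V)\cap H^1(0,T;L^2)$ satisfies $\partial_tr=\cL r+g$, and that $\Phi\in C^2(\R)$ has a bounded second derivative. Testing the equation with $\Phi'(r)$ gives
\begin{equation}\label{chain}
\frac d{dt}\la\Phi(r)\ra=-\la\Phi''(r)\Gamma(r)\ra+\Big\la\Phi(r)\frac{\Delta w}w\Big\ra+\la\Phi'(r)g\ra .
\end{equation}
This is valid if $g\in L^2(0,T;L^2)$. It is also valid for $g\in L^1(0,T;L^1)$, provided that $\Phi'$ is bounded and the equation holds against bounded elements of $\V$.

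Fix a smooth even function $\varrho\ge0$ that is supported in $[-1,1]$, is nonincreasing on $[0,\infty)$ and has integral $2$. For $\eps\in(0,1)$ define $\eta=\eta_\eps$ by
\[
\eta(0)=\eta'(0)=0,\qquad\eta''(r)=\eps^{-1}\varrho(r/\eps).
\]
Then
\begin{equation}\label{eta}
|r|-\eps\le\eta(r)\le|r|,\qquad|\eta'|\le1,\qquad\eps\eta''\le C,\qquad\int_{|r|}^\infty\eta''(\lambda)\,d\lambda\le\eps\,\eta''(r).
\end{equation}

\subsection{The regularized equation}

\begin{lemma}\label{basic}
Let $a$ be regular and $\nu\in(0,1]$.
\begin{enumerate}
\item[(a)] For $u_0\in\V$, equation \eqref{reg} has a unique solution in $L^2(0,T;\V)\cap C([0,T];L^2)$. The functions $\partial_tu$, $\Delta u$ and $\cN u$ belong to $L^2(0,T;L^2)$.
\item[(b)] Two solutions satisfy the inequality of Theorem \ref{main}(iii). Hence the solution map extends continuously to $u_0\in L^1$.
\item[(c)] For fixed $\nu$ and $u_0\in\V$, the map $a\mapsto u^{a,\nu}$ is continuous from the norm of $\cH$ to $C([0,T];L^2)$.
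\item[(d)] If $N$ is admissible for $u_0\in\cU$ and $a$ is supported in $Q_N$, then $u^{a,\nu}$ is measurable with respect to $\{W(h):h\text{ supported in }Q_N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operator $\cL_0:=\cL+\nabla\log w\cdot\nabla$ is self-adjoint and nonpositive on $L^2$, with form domain $\V$. We use two standard facts \cite{LM}. First, for $g\in L^2(0,T;\V')$ the equation $\partial_tu=\cL_0u+g$ has a unique solution in $L^2(0,T;\V)\cap C([0,T];L^2)$, and
\[
\|u(t)\|_2^2\le C_\nu\Big(\|u_0\|_2^2+\int_0^t\|g\|_{\V'}^2\,ds\Big).
\]
Second, if $g\in L^2(0,T;L^2)$ and $u_0\in\V$, then $\partial_tu$ and $\cL_0u$ lie in $L^2(0,T;L^2)$.

Equation \eqref{reg} has this form, with
\[
g=-\nabla\log w\cdot\nabla u+b(u)+\sigma(u)\diamond\xi^a .
\]
By \eqref{wick} and an integration by parts in $x$, this is a globally Lipschitz function of $u$ from $L^2$ to $\V'$. Picard iteration gives a unique solution. For that solution $g\in L^2(0,T;L^2)$, because $\sigma$ is bounded and $u\in L^2(0,T;\V)$. The $x$-part and the $\omega$-part of $\cL_0$ commute and are nonpositive, so each of them, applied to $u$, is square integrable.

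(b) Apply \eqref{chain} to $r=u-\bar u$ with $\Phi(r)=(\eta(r)+r)/2$, which is within $\eps$ of $r^+$. By \eqref{wick}, the noise contributes
\[
\la\Phi''(r)(\sigma(u)-\sigma(\bar u))D_{k^a}r\ra\le\nu\la\Phi''(r)|Dr|_{\cH}^2\ra+C\nu^{-1}|a|_{\cH}^2\,\eps .
\]
The first term is absorbed by the dissipation. The weight and the drift contribute at most $C(\|r^+\|_1+\eps)$, with $C=C(d,b)$. Let $\eps\to0$ and use Gronwall's lemma.

(c) Apply \eqref{chain} to $r=u^{a,\nu}-u^{a',\nu}$ with $\Phi(r)=r^2/2$. The noise contributes at most
\[
\nu\la|Dr|_{\cH}^2\ra+C\nu^{-1}\big(|a|_{\cH}^2\|r\|_2^2+|a-a'|_{\cH}^2\big),
\]
and Gronwall's lemma applies.

(d) Solve the equation on the smaller Gaussian space. That solution also solves the equation on the whole space, so it equals $u^{a,\nu}$.
\end{proof}

For regular $a$, put
\[
\Lambda(a):=1+\int\frac{|a|^2\,d\m}{1+|q|^2},\qquad j^a:=|(1-\Delta)^{-1}\xi^a|+|\nabla(1-\Delta)^{-1}\xi^a| .
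\]
An integration by parts in $x$ and the equivalence of Gaussian moments give, at every time,
\begin{equation}\label{pair}
|\la F\xi^a\ra|\le\big\la(|F|+|\nabla F|)\,j^a\big\ra,\qquad\|j^a\|_p^2\le C_p\Lambda(a).
\end{equation}

\begin{lemma}\label{energy}
Let $u_0\in\cU$, $u=u^{a,\nu}$ and $2\le p<\infty$. Then
\[
\sup_{t\le T}\|u(t)\|_p^2\le C_p\Lambda(a),\qquad\int_0^T\la\Gamma(u)\ra\,dt\le C\Lambda(a).
\]
The constants depend on $u_0$ only through its supremum norm.
\end{lemma}

\begin{proof}
For $R\ge1$, define $\Phi$ by $\Phi(0)=1$, $\Phi'(0)=0$ and $\Phi''(r)=(1+r^2\wedge R^2)^{p/2-1}$. Uniformly in $R$,
\[
|\Phi'(r)|\le|r|\,\Phi''(r),\qquad(1+r^2)\Phi''(r)\le C_p\Phi(r),\qquad\Phi''(r)\,j^2\le C_p\Phi(r)+j^p\quad(j\ge0).
\]
Put $G(r):=\int_0^r\Phi''\sigma$. By \eqref{wick} and \eqref{pair},
\begin{align*}
\la\Phi'(u)\,(\sigma(u)\diamond\xi^a)\ra&=\la D_{k^a}G(u)\ra=\la G(u)\xi^a\ra\\
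&\le\tfrac12\la\Phi''(u)|\nabla u|^2\ra+C\big\la\Phi''(u)\big(u^2+(j^a)^2\big)\big\ra .
\end{align*}
So \eqref{chain} gives
\[
\frac d{dt}\la\Phi(u)\ra+\tfrac12\la\Phi''(u)\Gamma(u)\ra\le C_p\la\Phi(u)\ra+C_p\Lambda(a)^{p/2}.
\]
Apply Gronwall's lemma and let $R\to\infty$. The second bound comes from the case $p=2$.
\end{proof}

\subsection{Doubling the noise}

Let $W_1:=W$, let $W_2$ be an independent copy, and put
\[
c:=\sqrt{1-\eps^2},\qquad W':=cW_1+\eps W_2 .
\]
Then $W'$ is isonormal, and $0\le1-c\le\eps^2$. From now on $\E$, $\cN$, $\V$ and $D=(D^1,D^2)$ refer to the Gaussian space of the pair $(W_1,W_2)$.

Suppose that $v$ is obtained by evaluating a functional of $W$ at $W'$. Its derivative is the image of the original derivative under the isometry $h\mapsto(ch,\eps h)$, and evaluation at $W'$ commutes with $\cN$. In particular,
\begin{equation}\label{rel}
\eps D^1v=cD^2v,\qquad v\diamond W'(h)=v\,W'(h)-\eps^{-1}(D^2v,h).
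\end{equation}
Thus $u^{a,\nu}(W')$ solves \eqref{reg} with the same operator $\cL$ and with the noise $W'(k^a)$. For $u_0\in\cU$ we also have
\begin{equation}\label{init}
\|u_0(W_1)-u_0(W')\|_1\le C\eps .
\end{equation}

Given a regular multiplier with kernel $k=k(t,x)$, we write
\begin{equation}\label{notation}
\partial_iF:=(D^iF,k),\qquad\xi_i:=W_i(k)\quad(i=1,2),\qquad\xi':=W'(k).
\end{equation}
By \eqref{wick}, $\la\partial_iF\ra=\la F\xi_i\ra$. The next lemma bounds the cost of doubling. No Malliavin derivative appears in the bound.

\begin{lemma}\label{comm}
Fix a time, let $a$ be regular, and use \eqref{notation} with $k=k^a$. Let $u,z\in\V$, and put $r:=u-z$ and $S:=\Lambda(a)+\|\nabla u\|_2^2+\|\nabla z\|_2^2$.
\begin{enumerate}
\item[(a)] If $\partial_2u=0$ and $\eps\partial_1z=c\,\partial_2z$, then
\[
\big\la\eta'(r)\big(\sigma(u)\diamond\xi_1-\sigma(z)\diamond\xi'\big)\big\ra\le\tfrac12\la\eta''(r)|\nabla r|^2\ra+C\eps S .
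\]
\item[(b)] Without these hypotheses,
\[
\big\la\eta'(r)\big((\sigma(u)-\sigma(z))\diamond\xi_1\big)\big\ra\le\tfrac14\la\eta''(r)|\nabla r|^2\ra+C\eps\big(S+\|\partial_1z\|_1\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{wick}, the left-hand side equals
\[
J:=\big\la\eta''(r)\big[(\sigma(u)-c\sigma(z))\,\partial_1r-\eps\sigma(z)\,\partial_2r\big]\big\ra .
\]
Define three functions of two real variables:
\begin{align*}
A(r,z)&:=\int_{-\infty}^r\eta''(\lambda)\big(\sigma(z+\lambda)-c\sigma(z)\big)\,d\lambda,\\
B(r,z)&:=\frac c\eps A_z(r,z)-\eps\eta''(r)\sigma(z),\\
P(r,u)&:=\int_0^rB(\lambda,u-\lambda)\,d\lambda .
\end{align*}
The hypotheses give $\partial_1z=-(c/\eps)\,\partial_2r$. By the chain rule,
\[
\eta''(r)(\sigma(u)-c\sigma(z))\,\partial_1r=\partial_1[A(r,z)]+\frac c\eps A_z(r,z)\,\partial_2r .
\]
Since $\partial_2u=0$, we also have $\partial_2[P(r,u)]=B(r,z)\,\partial_2r$. Therefore
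\begin{equation}\label{J}
J=\la A(r,z)\,\xi_1\ra+\la P(r,u)\,\xi_2\ra .
\end{equation}

We now show that $A$ and $P$ are of order $\eps$. Write $A=A^0+1_{\{r>0\}}A^\infty(z)$, where $A^\infty(z):=A(+\infty,z)$. Because $\eta''$ is even and $1-c\le\eps^2$, Taylor's formula gives
\[
|A^\infty|+|A^\infty_z|\le C\eps^2 .
\]
The function $A^0$ is the integral over $(-\infty,r]$ if $r\le0$, and minus the integral over $[r,\infty)$ if $r>0$. For $|\lambda|\le\eps$ and $i\le2$ we have $|\sigma^{(i)}(z+\lambda)-c\sigma^{(i)}(z)|\le C\eps$. So the last inequality in \eqref{eta} gives
\[
|A^0|+|A^0_z|+|A^0_{zz}|\le C\eps^2\eta''(r).
\]
Put $B^0:=(c/\eps)A^0_z-\eps\eta''(r)\sigma(z)$. Then $|B^0|+|B^0_z|\le C\eps\eta''(r)$, and
\[
P(r,u)=\int_0^rB^0(\lambda,u-\lambda)\,d\lambda+\frac c\eps\big(A^\infty(u)-A^\infty(u-r^+)\big).
\]
Consequently
\[
|A|+|A_z|+|P|+|P_u|\le C\eps,\qquad|A_r|+|P_r|\le C\eps\,(\eta''(r)+1).
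\]
Each of the fields $F=A(r,z)$ and $F=P(r,u)$ therefore satisfies
\[
|F|+|\nabla F|\le C\eps\big(\eta''(r)|\nabla r|+1+|\nabla u|+|\nabla z|\big).
\]
Apply \eqref{pair} to $\xi_1$ and $\xi_2$, and use
\[
C\eps\,\eta''(r)|\nabla r|\,j\le\tfrac14\eta''(r)|\nabla r|^2+C'\eps j^2 .
\]
Each term of \eqref{J} is then at most $\frac14\la\eta''(r)|\nabla r|^2\ra+C\eps S$.

(b) Let $\bar A$ be defined as $A$, with $c$ replaced by $1$. It obeys the same bounds. The left-hand side equals
\[
\la\bar A_r(r,z)\,\partial_1r\ra=\la\bar A(r,z)\,\xi_1\ra-\la\bar A_z(r,z)\,\partial_1z\ra .
\]
The first term is estimated as in (a), and $|\bar A_z|\le C\eps$.
\end{proof}

For regular noises, this gives an estimate of Kuznetsov type.

\begin{proposition}\label{kuz}
Let $u_0\in\cU$, let $a,a'$ be multipliers with $|a|_{\cH},|a'|_{\cH}\le M$, and let $0<\nu'\le\nu\le1$. Then
\[
\sup_{t\le T}\|u^{a,\nu}(t)-u^{a',\nu'}(t)\|_1\le C_M\big(|a-a'|_{\cH}+\sqrt\nu\big)^{1/2}.
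\]
\end{proposition}

\begin{proof}
Put $u:=u^{a,\nu}(W_1)$, $v:=u^{a',\nu'}(W')$, $r:=u-v$ and $\ell:=k^{a'}-k^a$. With the notation \eqref{notation} for $k=k^a$,
\begin{align*}
\partial_tr={}&\Delta r+b(u)-b(v)+\big(\sigma(u)\diamond\xi_1-\sigma(v)\diamond\xi'\big)\\
&-\sigma(v)\diamond W'(\ell)-\nu\cN u+\nu'\cN v .
\end{align*}
We test this equation with $\eta'(r)$. By Lemma \ref{comm}(a) with $z=v$, the first line contributes at most $C\la\eta(r)\ra+C\eps S$.

Put $Z:=\int_u^v\eta'(u-\lambda)\sigma'(\lambda)\,d\lambda$, so that $|Z|\le C|r|$. Since $D^2u=0$, formula \eqref{rel} gives
\[
\big\la\eta'(r)\,(\sigma(v)\diamond W'(\ell))\big\ra=\la\eta'(r)\sigma(v)W'(\ell)\ra-\eps^{-1}\la Z\,W_2(\ell)\ra .
\]
By Lemma \ref{energy}, this is at most $C_M\eps^{-1}|a-a'|_{\cH}$ in absolute value.

The viscous terms contribute
\[
-\big\la\eta''(r)\big(\nu|Du|^2+\nu'|Dv|^2\big)\big\ra+(\nu+\nu')\big\la\eta''(r)(Du,Dv)\big\ra .
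\]
The first term is nonpositive. By \eqref{rel}, $\eta''(r)(Du,Dv)=-(c/\eps)(D^1u,D^2\eta'(r))$. The vector $D^1u$ depends only on $W_1$, so an integration by parts in $W_2$ gives
\[
\big|\la\eta''(r)(Du,Dv)\ra\big|=\frac c\eps\,\big|\la\eta'(r)\,W_2(D^1u)\ra\big|\le\eps^{-1}\la|Du|^2\ra^{1/2}.
\]
By Lemma \ref{energy}, the time integral of the viscous contribution is at most $C_M\eps^{-1}\sqrt\nu$.

Gronwall's lemma, \eqref{eta} and \eqref{init} now yield
\[
\sup_{t\le T}\|u^{a,\nu}(W_1)-u^{a',\nu'}(W')\|_1\le C_M\Big(\eps+\frac{|a-a'|_{\cH}+\sqrt\nu}{\eps}\Big).
\]
This bound also applies with $(a,\nu)$ replaced by $(a',\nu')$. The triangle inequality then removes $W'$, and we optimize over $\eps\in(0,1)$.
\end{proof}

The constant $C_M$ blows up as the cutoff is removed. The next subsection supplies the uniform estimate.

\subsection{Removing one shell of frequencies}

For $N\ge2$, put
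\[
\Lambda:=N^\theta,\qquad\kappa:=\sqrt\Lambda/N .
\]
Taking $\zeta=0$ in \eqref{growth} shows that $\m(Q_{2N})\le CN^2\Lambda$, and that $\Lambda(a)\le C\Lambda$ whenever $a$ is supported in $Q_{2N}$.

Let $a^\sharp$ be a multiplier supported in $Q_{2N}\setminus Q_N$, with kernel $k^\sharp$. Define
\[
\xi_\sharp:=W_1(k^\sharp),\qquad Y:=W_1\Big(\frac{k^\sharp}{|q|^2-i\tau}\Big),\qquad c_\sharp:=\E[Y\xi_\sharp].
\]
The Gaussian field $Y$ is smooth and stationary, and it satisfies
\begin{equation}\label{Yeq}
(\partial_t-\Delta)Y=\xi_\sharp,\qquad\cN Y=Y,\qquad(D^1Y,k^\sharp)=c_\sharp .
\end{equation}
On the shell we have $\big||q|^2-i\tau\big|\ge N^2$ and $|q|\le2N$. Hence
\begin{equation}\label{sizes}
\|Y\|_p\le C_p\kappa,\qquad\|\nabla Y\|_p\le C_p\sqrt\Lambda,\qquad\|\xi_\sharp\|_p\le C_p\Lambda/\kappa,\qquad|c_\sharp|\le C\Lambda .
\end{equation}
The bound on $\xi_\sharp$ holds for every noise whose multiplier is supported in $Q_{2N}$.

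For a random field $\Xi$ on $\R^d$, put $[\Xi]^2:=\E\|w^{1/2}\Xi\|^2_{H^{-1}(\R^d)}$. By duality,
\begin{equation}\label{dual}
|\la F\,\Xi\ra|\le C\|F\|_*\,[\Xi].
\end{equation}

\begin{lemma}\label{res}
Fix a time, and let $g\in L^2$ be independent of the field $Y$. Then
\[
[g\,\partial_{x_i}Y]\le C\kappa\|g\|_2,\qquad[gY]\le C\kappa N^{-1}\|g\|_2,\qquad[Y\xi_\sharp-c_\sharp]\le C\kappa\sqrt\Lambda .
\]
\end{lemma}

\begin{proof}
Let $X$ be $\partial_{x_i}Y$ or $Y$. Its spectral measure is $|\psi|^2\m$, where $\psi$ is supported in $Q_{2N}$ and $|\psi|\le2/N$ or $|\psi|\le1/N^2$, respectively. Put $G:=w^{1/2}g$. Conditioning on $g$ and using Plancherel's theorem, we get
\[
[gX]^2=(2\pi)^{-d}\,\E\int|\widehat G(\zeta)|^2\int\frac{|\psi|^2\,\m(d\tau,dq)}{1+|\zeta+q|^2}\,d\zeta\le C\Lambda\,\sup|\psi|^2\,\|g\|_2^2 .
\]
This proves the first two bounds.

For the third, let $\xi_\sharp^\circ$ be an independent copy of $\xi_\sharp$. A linear functional of $Y\xi_\sharp-c_\sharp$ is a double Wiener integral with some kernel $f\in\cH\otimes\cH$, so its variance is at most $2|f|^2$. The same functional of $Y\xi_\sharp^\circ$ has variance $|f|^2$. Summing over an orthonormal basis of $H^{-1}$ gives
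\[
[Y\xi_\sharp-c_\sharp]^2\le2\,[Y\xi_\sharp^\circ]^2 .
\]
Now use the second bound, with $\|\xi_\sharp^\circ\|_2\le CN\sqrt\Lambda$.
\end{proof}

The following is the central estimate of the paper.

\begin{proposition}\label{shell}
Let $N$ be admissible for $u_0\in\cU$, and let $a$ be a multiplier supported in $Q_{2N}$. Then, uniformly in $\nu\in(0,1]$,
\[
\sup_{t\le T}\|u^{a,\nu}(t)-u^{a1_{Q_N},\nu}(t)\|_1\le CN^{-\gamma}.
\]
If $u_0$ is deterministic, $C$ depends on $u_0$ only through its supremum norm.
\end{proposition}

\begin{proof}
Put $a^\flat:=a1_{Q_N}$ and $a^\sharp:=a-a^\flat$. We use the notation \eqref{notation} for the multiplier $a^\flat$, and we choose $\eps:=\sqrt\kappa$. Then
\begin{equation}\label{balance}
\kappa\le\eps\le\eps\Lambda=\eps^{-1}\kappa\Lambda=N^{-\gamma}.
\end{equation}
Set
\[
u:=u^{a,\nu}(W_1),\qquad v:=u^{a^\flat,\nu}(W'),\qquad z:=v+\sigma(v)Y,\qquad r:=u-z,
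\]
and
\[
e(t):=\Lambda+\|u\|_2^2+\|v\|_2^2+\la\Gamma(u)\ra+\la\Gamma(v)\ra .
\]
By Lemma \ref{energy}, $\int_0^Te\,dt\le C\Lambda$.

By Lemma \ref{basic}(d), the fields $v$, $\xi_1$, $\xi_2$ involve only frequencies in $Q_N$. They are therefore jointly independent of $(Y,\xi_\sharp)$, and
\[
(Dv,DY)=0,\qquad(D^1v,k^\sharp)=0,\qquad\partial_1Y=\partial_2Y=0 .
\]
Independence and \eqref{sizes} show that $z\in L^2(0,T;\V)\cap H^1(0,T;L^2)$. Together with \eqref{rel} and \eqref{Yeq}, we obtain
\begin{equation}\label{zrel}
\|\nabla z\|_2^2\le Ce,\qquad\eps\partial_1z=c\,\partial_2z,\qquad(D^1z,k^\sharp)=\sigma(v)\,c_\sharp .
\end{equation}

\emph{Step 1: the equation for $z$.} The product rule and \eqref{Yeq} give
\begin{equation}\label{z1}
\begin{split}
(\partial_t-\cL)z={}&\big(1+\sigma'(v)Y\big)\big(b(v)+\sigma(v)\diamond\xi'\big)-\sigma''(v)\,Y\,\Gamma(v)\\
&-2\sigma'(v)\nabla v\cdot\nabla Y+\sigma(v)(\xi_\sharp+\nu Y).
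\end{split}
\end{equation}
This identity holds against every bounded $\phi\in\V$. To see this, test the equation for $v$ with $\phi\,(1+\sigma'(v)\chi(Y))$, where $\chi$ is a smooth truncation of the identity, and then remove the truncation. Dominated convergence applies because $Y$ is independent of $v$.

By \eqref{wick}, \eqref{rel} and \eqref{zrel},
\begin{align*}
\sigma(v)\diamond\xi'&=\sigma(v)\xi'-\eps^{-1}\sigma'(v)\,\partial_2v,\\
\sigma(z)\diamond\xi'&=\sigma(z)\xi'-\eps^{-1}\sigma'(z)\big(1+\sigma'(v)Y\big)\,\partial_2v,\\
\sigma(z)\diamond\xi_\sharp&=\sigma(z)\xi_\sharp-\sigma'(z)\sigma(v)\,c_\sharp .
\end{align*}
Moreover, $\sigma(z)=\sigma(v)+\sigma\sigma'(v)Y+O(Y^2)$ and $\sigma'(z)=\sigma'(v)+O(|Y|)$. So \eqref{z1} can be written as
\begin{equation}\label{z2}
(\partial_t-\cL)z=b(z)+\sigma(z)\diamond\xi'+\sigma(z)\diamond\xi_\sharp+f_0+f_1+f_2,
\end{equation}
where
\begin{align*}
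|f_0|&\le C|Y|\big(1+|v|+\Gamma(v)+|c_\sharp|\big)+CY^2\big(|\xi'|+|\xi_\sharp|\big),\\
f_1&:=-2\sigma'(v)\nabla v\cdot\nabla Y-\sigma\sigma'(v)\,(Y\xi_\sharp-c_\sharp),\\
f_2&:=\eps^{-1}\mu(v,Y)\,\partial_2v,
\end{align*}
and
\[
\mu(\lambda,y):=\big(1+\sigma'(\lambda)y\big)\big(\sigma'(\lambda+\sigma(\lambda)y)-\sigma'(\lambda)\big).
\]
For all real $\lambda$ and $y$,
\begin{equation}\label{mu}
|\mu(\lambda,y)-\sigma\sigma''(\lambda)\,y|\le Cy^2 .
\end{equation}

\emph{Step 2: the noise terms.} The noise in the equation for $u$ is $\xi_1+\xi_\sharp$. Subtract \eqref{z2} from that equation and apply \eqref{chain} with $\Phi=\eta$. By \eqref{zrel}, Lemma \ref{comm}(a) applies with the multiplier $a^\flat$. Lemma \ref{comm}(b) applies with the multiplier $a^\sharp$, and its last term is $C\eps\|\sigma(v)c_\sharp\|_1\le C\eps\Lambda$. The two estimates together use three quarters of the dissipation. We obtain
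\begin{equation}\label{gron}
\frac d{dt}\la\eta(r)\ra\le C\la\eta(r)\ra+C\eps e+\sum_{i=0}^2|\la\eta'(r)f_i\ra| .
\end{equation}

\emph{Step 3: the terms $f_0$ and $f_1$.} By the independence of $Y$ and $v$, and by \eqref{sizes},
\begin{equation}\label{f0}
|\la\eta'(r)f_0\ra|\le\|f_0\|_1\le C\kappa e .
\end{equation}
The fields $\eta'(r)$ and $\eta'(r)\,\sigma\sigma'(v)$ have $\|\cdot\|_*$-norm at most $C\eps^{-1}\sqrt e$. By Lemma \ref{res},
\[
[\sigma'(v)\nabla v\cdot\nabla Y]+[Y\xi_\sharp-c_\sharp]\le C\kappa\sqrt e .
\]
So \eqref{dual} gives
\begin{equation}\label{f1}
|\la\eta'(r)f_1\ra|\le C\eps^{-1}\kappa e .
\end{equation}

\emph{Step 4: the term $f_2$.} This term contains a Malliavin derivative of $v$, for which we have no bound uniform in $\nu$. We integrate it by parts in $W_2$. Put
\begin{align*}
Z&:=\int_u^v\eta'\big(u-\lambda-\sigma(\lambda)Y\big)\,\mu(\lambda,Y)\,d\lambda,\\
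Z_0&:=\int_u^v\eta'(u-\lambda)\,\sigma\sigma''(\lambda)\,d\lambda .
\end{align*}
Since $u$ and $Y$ depend only on $W_1$, we have $\partial_2Z=\eta'(r)\mu(v,Y)\,\partial_2v$. Conditioning on $W_1$, we get
\[
\la\eta'(r)f_2\ra=\eps^{-1}\la Z\xi_2\ra=\eps^{-1}\la Z_0\,Y\xi_2\ra+\eps^{-1}\la(Z-YZ_0)\,\xi_2\ra .
\]

As a function of $(u,v)$, the integral $Z_0$ vanishes on the diagonal and has partial derivatives bounded uniformly in $\eps$. Hence $\|Z_0\|_*\le C\sqrt e$. Lemma \ref{res} gives $[Y\xi_2]\le C\kappa\sqrt\Lambda$. By \eqref{dual}, the first term is at most $C\eps^{-1}\kappa e$ in absolute value.

For the second term, let $M:=\sup|\sigma|$. Since $\eta'$ is nondecreasing,
\begin{align*}
\int_\R\big|\eta'(u-\lambda-\sigma(\lambda)y)-\eta'(u-\lambda)\big|\,d\lambda
&\le\int_\R\big(\eta'(\lambda+M|y|)-\eta'(\lambda-M|y|)\big)\,d\lambda\\
&=4M|y| .
\end{align*}
With \eqref{mu}, this gives $|Z-YZ_0|\le CY^2(1+|u-v|)$. Put $R:=\eps^{-1}Y^2|\xi_2|$. By \eqref{sizes} and \eqref{balance}, $\|R\|_p\le C_pN^{-\gamma}$ for every $p<\infty$. Choose an integer $n$ with $(n-1)\gamma\ge\theta/2$. The inequality $R\le1+R^n$ and Lemma \ref{energy} give
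\begin{align*}
\la(1+|u-v|)R\ra&\le\|R\|_1+\|u-v\|_1+\|u-v\|_2\,\|R\|_{2n}^n\\
&\le\|u-v\|_1+CN^{-\gamma}.
\end{align*}
Also, by \eqref{eta} and \eqref{sizes},
\begin{equation}\label{uv}
\|u-v\|_1\le\la\eta(r)\ra+\eps+C\kappa .
\end{equation}
Altogether,
\begin{equation}\label{f2}
|\la\eta'(r)f_2\ra|\le C\eps^{-1}\kappa e+C\la\eta(r)\ra+CN^{-\gamma}.
\end{equation}

\emph{Step 5: conclusion.} Insert \eqref{f0}, \eqref{f1} and \eqref{f2} into \eqref{gron}. By \eqref{init}, $\la\eta(r(0))\ra\le C(\eps+\kappa)$. Gronwall's lemma, the bound $\int_0^Te\,dt\le C\Lambda$, \eqref{balance} and \eqref{uv} yield
\[
\sup_{t\le T}\|u^{a,\nu}(W_1)-u^{a^\flat,\nu}(W')\|_1\le CN^{-\gamma}.
\]
The same bound holds with $a$ replaced by $a^\flat$, which is the case $a^\sharp=0$. The triangle inequality completes the proof.
\end{proof}

\subsection{Passage to the limit}

\emph{Proof of (i) and (iii).} First let $u_0\in\cU$, and let $N$ be admissible. For a regular multiplier $a$, sum Proposition \ref{shell} over the cutoffs $2^iN$, $i\ge0$, and use Lemma \ref{basic}(c). This gives
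\begin{equation}\label{tail}
\sup_{t\le T}\|u^{a,\nu}(t)-u^{a1_{Q_N},\nu}(t)\|_1\le CN^{-\gamma},
\end{equation}
uniformly in $a$ and $\nu$.

Let $(a_n,\nu_n)$ be as in (i). For fixed $N$, the multipliers $a_n1_{Q_N}$ converge in $\cH$, by dominated convergence. By Proposition \ref{kuz}, the solutions $u^{a_n1_{Q_N},\nu_n}$ form a Cauchy sequence in $C([0,T];L^1)$. By \eqref{tail}, so do the $u^{a_n,\nu_n}$. Interlacing two such sequences shows that the limit $u^a$ depends only on $a$ and $u_0$.

The set $\cU$ is dense in $L^1$, and the bound in Lemma \ref{basic}(b) is uniform in $a$ and $\nu$. So the convergence extends to all $u_0\in L^1$, and (iii) follows.

Finally, let $a_n\to a$ be arbitrary multipliers. Choose $N_n\to\infty$ and $\nu_n\to0$ such that $u^{a_n1_{Q_{N_n}},\nu_n}$ is within $1/n$ of $u^{a_n}$. These approximations converge to $u^a$, and hence so does $u^{a_n}$.

\emph{Proof of (ii).} Let $u_0\in\cU$. By \eqref{wick}, the function $u^{a_n,\nu_n}$ satisfies \eqref{weak} for the multiplier $a_n$, with the additional term
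\[
-\nu_n\,\E\int_0^t\!\!\int u^{a_n,\nu_n}\,\varphi\;\cN F\,dx\,ds
\]
on the right. This term tends to zero, because $\cN F$ is bounded. The functions $(DF,k^{a_n}(s,x))$ are bounded and converge uniformly to $(DF,k^a(s,x))$. So \eqref{weak} passes to the limit. It extends to $u_0\in L^1$ by (iii).

\emph{Proof of (iv).} For deterministic data every $N\ge2$ is admissible, and the constants in Lemma \ref{energy} and Proposition \ref{shell} depend on $u_0$ only through its supremum norm. By mollification, Lemma \ref{basic}(b) and Fatou's lemma, the moment bounds, Proposition \ref{shell} and \eqref{tail} therefore hold for all bounded deterministic $u_0$. Passing to the limit in \eqref{tail} gives the stated rate.

The difference $u^{a1_{Q_{2N}},\nu}-u^{a1_{Q_N},\nu}$ is $O(N^{-\gamma})$ in $L^1$ and $O(N^{\theta/2})$ in every $L^{p'}$ with $p'<\infty$, uniformly in $t$, $a$ and $\nu$. Interpolate, with $p'$ large. The $L^p$ norms of these differences are summable over dyadic $N$ as soon as $\gamma>(p-1)\theta/2$, that is, $p<1/\theta-3/2$. For such $p$, all the $u^{a,\nu}(t)$ and $u^a(t)$ are thus uniformly bounded in $L^p$. Interpolating between (i) and this bound, taken at a slightly larger exponent, proves convergence in $C([0,T];L^p)$.

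\emph{Planar white noise.} Here $\theta$ may be taken arbitrarily small, so $u=u^1$ lies in $C([0,T];L^p)$ for every $p<\infty$. In particular $I_t(\varphi)\in L^2(\Omega)$. Identify $\cH$ with $L^2(\R^2)$ through the Fourier transform. Then \eqref{weak} reads
\[
\E[F\,I_t(\varphi)]=\E\Big(DF,\ \varphi\int_0^t\sigma(u(s))\,ds\Big)_{L^2(\R^2)} .
\]
The variables $F$ allowed in \eqref{weak} are dense in $\mathbb D^{1,2}$, so this holds for all $F\in\mathbb D^{1,2}$. This is the definition of the Skorohod integral, and Theorem \ref{main} is proved. \qed

\begin{remark}
The viscosity serves only to select a solution. Let $a$ be regular and $u_0\in\cU$, and suppose that \eqref{reg} with $\nu=0$ has a solution in $L^2(0,T;\V)\cap H^1(0,T;L^2)$. The proofs of Lemma \ref{energy} and Proposition \ref{kuz} apply to it, with $\nu'=0$. Hence it coincides with $u^a$.
\end{remark}

\begin{remark}\label{energyremark}
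The energy of the solution can indeed be infinite. Take time-independent planar white noise, $b=0$, a constant $u_0$, and $\sigma\ge\sigma_0>0$. By uniqueness the approximations are stationary in $x$, and hence so is $u$. Thus $\bar\sigma(t):=\E\,\sigma(u(t,x))\ge\sigma_0$ does not depend on $x$. Taking $F=W(h)$ in the last display shows that $g:=\E[u\,W(h)]$ is the bounded solution of
\[
\partial_tg=\Delta g+\bar\sigma(t)\,h,\qquad g(0)=0 .
\]
The first Wiener chaos of $u(t)$ therefore has spectral density
\[
(2\pi)^{-2}\Big(\int_0^te^{-(t-s)|q|^2}\,\bar\sigma(s)\,ds\Big)^2\ge c_t\,|q|^{-4}\qquad(|q|\ge1),
\]
with $c_t>0$ for $t>0$. Since $\int_{|q|\ge1}|q|^{-2}\,dq=\infty$ in the plane, $\|\nabla u(t)\|_2=\infty$ for every $t>0$.
\end{remark}

\end{document}
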